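# Spurious Limits of an Approximate Eigensolver for Self-Consistent Field Calculations

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether the self-consistent field iteration can converge to wrong eigenvectors when diagonalization is replaced by one step of the block eigensolver of Hofstätter and Koch. We show that it can. For every block size $m\ge2$, every Krylov depth and every linear mixing parameter, we construct an open set of Hartree-type problems with the following properties. The iteration with full diagonalization converges to the unique solution from every initial guess. The approximate iteration, run in exact arithmetic from a random guess, converges with probability as close to one as prescribed to a self-consistent state containing none of the $m$ lowest eigenvectors. Within the model family underlying the construction, Gale's evenness condition characterizes the sets of eigenvectors which the original method can select by this mechanism. For the original method with $m=1$, no mixing and a positive semidefinite interaction, this kind of attraction is impossible whenever full diagonalization has a linearly stable solution.

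**Keywords** Self-consistent field iteration; Iterative diagonalization; Block Krylov methods; Missed eigenvalues; Matrix polynomials

**Mathematics Subject Classification** 65F15, 65H17, 65Z05

## 1 Introduction

In this paper, we study the possible limits of the *self-consistent field (SCF) iteration with approximate diagonalization* from [2,8]. In each cycle, this method performs one Rayleigh–Ritz step on the space spanned by the previous vectors and their preconditioned residuals. Hofstätter and Koch [8] estimate the effect of one such step near the wanted eigenvectors. They find that an error may grow if the block size $m$ is at least two, but not if $m=1$.

The approximation also creates new fixed points. Every self-consistent set of eigenvectors is reproduced, whether or not it belongs to the lowest eigenvalues, and it passes every test on residuals and on changes of the density. We ask: *can such a state attract the iteration, in a problem which full diagonalization solves without difficulty?*

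In [10,14], convergence of the SCF iteration is proved under gap conditions, with exact solution of the linear eigenproblems. Ref. [3] gives local rates for damped SCF and for gradient descent. The latter is attracted by every nondegenerate local minimizer of the energy, which need not consist of the lowest eigenvectors.

For a fixed symmetric matrix, sharp estimates for block steepest descent are given in [11,16]. In [1], the restarted Lanczos method is shown to converge globally unless the initial vector is orthogonal to a target eigenvector. Subspace iteration with changing matrices is analyzed in [12]. The closest negative result known to us is [4], where the restarted Arnoldi method annihilates the wanted eigenvector of a nonsymmetric matrix.

Practitioners know that iterative diagonalization occasionally misses a state, and attribute this to a starting space which contains too little of it [6]. The mechanism found here is different, and we are not aware of an earlier description. While the matrix is still changing, the Rayleigh–Ritz step can *damp* a missing lowest eigenvector, and do so faster than the remaining error decays. The effect persists under all sufficiently small perturbations of the data and of the initial guess, so it does not depend on an exact symmetry. The limit need not be a local minimizer of the energy.

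Section 2 describes the iteration. Section 3 states the results, and Section 4 gives two examples of order five which can be checked by hand. The proofs are collected in Appendix A.

## 2 The Iteration

We work with real matrices, in exact arithmetic, and with the identity as overlap matrix. Let $L,W\in\mathbb R^{n\times n}$ be symmetric, and let $f_1,\dots,f_m\ge0$ be occupation numbers with $F=\sum_j f_j>0$. For $\rho\in\mathbb R^n$ and $Y=[y_1,\dots,y_m]$ with $Y^TY=I_m$, put

$$H[\rho]=L+\operatorname{diag}(W\rho),\qquad \varrho(Y)=\sum_{j=1}^m f_j\,y_j\circ y_j, \tag{1}$$

where $\circ$ is the entrywise product. A *solution* is a matrix $Y$ whose columns are eigenvectors for the $m$ lowest eigenvalues of $H[\varrho(Y)]$, in increasing order. Signs of columns are ignored. Columns with $f_j=0$ serve as guard vectors.

Fix a depth $p\ge1$ and a mixing parameter $\beta\in(0,1]$. Starting from $Y_0$ and $\rho_0=\varrho(Y_0)$, step $k=0,1,\dots$ proceeds as follows.

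- With $H_k=H[\rho_k]$, form
$$\mathcal K_k=\operatorname{span}[Y_k,\;H_k^{-1}Y_k,\dots,H_k^{-p}Y_k].$$
- Let $Y_{k+1}$ consist of orthonormal Ritz vectors for the $m$ lowest Ritz values of $H_k$ in $\mathcal K_k$, in increasing order.
- Set $\rho_{k+1}=(1-\beta)\rho_k+\beta\varrho(Y_{k+1})$.

*Full diagonalization* means that $\mathcal K_k$ is replaced by $\mathbb R^n$ for all $k$. In the *approximate iteration*, following [8], this replacement is made only for $k=0$. The method of [8, Section 4.3] is the case $p=\beta=f_j=1$; the problem considered there has $W=\alpha L^{-1}$.

Suppose that $H_*=H[\rho_*]$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $x_i$. For $\mathcal I=\{i_1<\dots<i_m\}$, write $X_{\mathcal I}=[x_{i_1},\dots,x_{i_m}]$. If $\rho_*=\varrho(X_{\mathcal I})$, we call $X_{\mathcal I}$ a *stationary state*. It is *spurious* if $\mathcal I\ne\{1,\dots,m\}$.

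Near $\rho_*$, the eigenvectors $x_i(\rho)$ of $H[\rho]$ are analytic. We describe a nearby iterate by $z=(D,\delta)$, where

$$\rho=\rho_*+\delta,\qquad \operatorname{span}Y=\operatorname{span}\big(X_{\mathcal I}(\rho)+X_{\mathcal I^c}(\rho)D\big). \tag{2}$$

Let $\mu_i=1/\lambda_i$, $\theta_j=\mu_{i_j}$, $\Theta=\operatorname{diag}(\theta_j)$ and $N=\operatorname{diag}(\mu_i)_{i\notin\mathcal I}$. Define

$$\mathcal R(D)=[R,NR,\dots,N^{p-1}R],\qquad R=ND-D\Theta. \tag{3}$$

We call $D$, and also $(D,\delta)$, *regular* if $\mathcal R(D)$ has rank $pm$ and the Rayleigh quotient of $H_*$ exceeds $\lambda_{i_m}$ on the range of $X_{\mathcal I^c}\mathcal R(D)$.

For regular $\zeta$, an approximate step maps $\varepsilon\zeta$ to $\varepsilon\Phi_0(\zeta)+O(\varepsilon^2)$, where $\Phi_0$ is analytic and homogeneous of degree one (Lemma 1). This map extends the nonlinear error operator $D_2\mapsto K$ of [8, Section A.1].

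**Definition.** A stationary state is *attracting along* a regular direction $\zeta_*$, with factor $q$, if

- $\Phi_0(\zeta_*)=q\zeta_*$ and $0<|q|<1$;
- $q$ is a simple eigenvalue of the Jacobian $\Phi_0'(\zeta_*)$, and all its other eigenvalues have modulus less than $|q|$.

In this case, all iterates in a truncated open cone around $\zeta_*$ converge linearly to the state (Lemma 2).

## 3 The Main Results

**Theorem 1** *Let $m\ge2$, $p\ge1$, $\beta\in(0,1]$, the occupation numbers, and $\kappa\in(0,1)$ be given. There exist $n$ and a nonempty open set of pairs $(L,W)$ of symmetric positive definite matrices with the following properties.*

1. *The problem has exactly one solution. Full diagonalization converges to it from every $Y_0$, and its density update has a Jacobian of norm at most $1-\beta+\beta\kappa$ there.*
2. *If $Y_0$ is uniformly distributed on $\{Y:Y^TY=I_m\}$, then with probability at least $1-\kappa$ the approximate iteration converges linearly to an attracting stationary state with $\mathcal I\cap\{1,\dots,m\}=\emptyset$. In these runs, $\dim\mathcal K_k=(p+1)m$ for all $k\ge1$.*
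3. *The Hamiltonians at the solution and at this spurious limit both satisfy $\lambda_m/\lambda_{m+1}<\kappa$.*

The proof rests on a family of *model problems* with arbitrarily prescribed spectrum $0<\lambda_1<\dots<\lambda_n$. Let $n>(p+1)m$ and $\mathcal J=\{n-pm+1,\dots,n\}$. Split $\{1,\dots,n-pm\}$ into a set $\mathcal I$ of $m$ indices and the remainder $\mathcal E$.

Choose a regular $B$ whose rows $b_i$ vanish for $i\in\mathcal E$. Let $\hat V$ be the symmetric matrix with

$$\hat V_{a,i_j}=\hat V_{i_j,a}=(\lambda_{i_j}-\lambda_a)B_{aj},\qquad a\in\mathcal J,\quad 1\le j\le m,$$

and all other entries zero. Choose an orthogonal $X=[x_1,\dots,x_n]$ such that $x_i=e_i$ for $i\in\mathcal E$ and $V=X\hat VX^T=\operatorname{diag}(v)$ is diagonal. For $\omega>0$ and a vector $u$ supported in $\mathcal E$, set

$$L=X\operatorname{diag}(\lambda_i)X^T,\qquad W=\omega vv^T+uu^T. \tag{4}$$

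The density $\rho_*=\varrho(X_{\mathcal I})$ satisfies $v^T\rho_*=u^T\rho_*=0$. Thus $X_{\mathcal I}$ is stationary, with $H_*=L$. Put

$$\chi=2\omega\sum_{j=1}^m f_j\sum_{a\in\mathcal J}(\lambda_a-\lambda_{i_j})B_{aj}^2>0,\qquad q=1-\beta-\beta\chi. \tag{5}$$

There is exactly one $m\times m$ matrix polynomial $M=M_B$ of degree at most $p$ with

$$e_j^TM(\theta_j)=e_j^T,\qquad j=1,\dots,m, \tag{6}$$

and $b_aM(\mu_a)=0$ for $a\in\mathcal J$ (see Section A.2). It is the filter which one step applies to the eigenvectors in $\mathcal E$. With spr denoting the spectral radius, let

$$r(B)=\max_{i\in\mathcal E}\operatorname{spr}M_B(\mu_i).$$

**Theorem 2** *Consider the model problems with $m\ge2$.*

1. *If $q\ne0$, there is a direction $\zeta_*$ with $\Phi_0(\zeta_*)=q\zeta_*$ whose first component is a nonzero multiple of $B$. The state $X_{\mathcal I}$ is attracting along $\zeta_*$ if and only if*
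$$\max\{1-\beta,\;r(B)\}<|q|<1. \tag{7}$$
*It then continues to an attracting state for all nearby symmetric $(L,W)$. Condition (7) holds for some $\omega>0$ if and only if $r(B)<1$.*
2. *For $p=1$, a matrix $B$ with $r(B)<1$ exists if and only if between any two elements of $\mathcal E$ there is an even number of elements of $\mathcal I$.*
3. *For $p\ge2$, such a $B$ exists whenever $\mathcal I$ contains two consecutive integers. For $p\ge4$, it exists for every $\mathcal I$. For $p>|\mathcal E|$, the number $r(B)$ can be made arbitrarily small for every $\mathcal I$.*

The condition in part 2 is Gale's evenness condition, which describes the facets of a cyclic polytope [5]. It does not involve the sizes of the gaps. Part 3 shows that, in this family, a sufficiently deep search space removes even the parity restriction.

The assumption $m\ge2$ is essential in the following sense.

**Theorem 3** *Let $m=p=\beta=f_1=1$, and let $W$ be positive semidefinite. Suppose that there is a solution $x_0$, with simple lowest eigenvalue, at which the Jacobian of the density update of full diagonalization has spectral radius at most one. Then no stationary state other than $\pm x_0$ is attracting along any regular direction.*

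## 4 Examples

### 4.1 Example 1

Let $n=5$, $m=2$ and $p=\beta=f_1=f_2=1$. In the eigenbasis of $L$, the model problem with $u=0$ has the Hamiltonian $\Lambda+\omega\operatorname{tr}(Y^T\hat VY)\hat V$. We take $\omega=1/5$ and

$$\Lambda=\operatorname{diag}(12,15,20,30,60),\qquad
\hat V=\begin{bmatrix}0&0&0&0&0\\0&0&0&1&5\\0&0&0&1&7\\0&1&1&0&0\\0&5&7&0&0\end{bmatrix}.$$

The matrix $[e_1,e_2]$ is a solution, to which full diagonalization converges locally with factor $56/225$. For $\mathcal I=\{2,3\}$ we obtain, omitting the zero row of $B$,

$$B=-\begin{bmatrix}1/15&1/10\\1/9&7/40\end{bmatrix},\qquad
M_B(\mu)=I_2+\begin{bmatrix}60\mu-4&0\\0&60\mu-3\end{bmatrix}\begin{bmatrix}11/12&21/16\\-5/9&-3/4\end{bmatrix}.$$

Hence the components along the lowest eigenvector $e_1$ are asymptotically multiplied in each step by

$$M_B(1/12)=\begin{bmatrix}23/12&21/16\\-10/9&-1/2\end{bmatrix}.$$

This matrix has the eigenvalues $2/3$ and $3/4$. Plain inverse iteration would amplify the same components by $15/12$ and $20/12$.

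Since $q=-701/900$ and $3/4<|q|<1$, the spurious state $[e_2,e_3]$ is attracting. The matrices $H_k$ converge to the correct Hamiltonian $\Lambda$ and the residuals tend to zero, yet the eigenvalue $12$ is never found. The limit is not a local minimizer of the energy

$$\operatorname{tr}(Y^T\Lambda Y)+\tfrac\omega2\big(\operatorname{tr}Y^T\hat VY\big)^2,$$

which decreases when $e_2$ is rotated towards $e_1$.

### 4.2 Example 2

Keep $\Lambda$ and $\hat V$, occupy a single state, and let $\omega=9/14$. The vector $e_1$ is a solution, and the Jacobian of full diagonalization vanishes there. By Theorem 3, the method with $m=1$ has no attracting spurious state.

Now add a guard vector, so that $m=2$ and $(f_1,f_2)=(1,0)$. The equation for the occupied state is unchanged. We still have $r(B)=3/4$, and (5) gives $q=-4/5$. The guard vector has therefore made $[e_2,e_3]$ attracting.

## 5 Conclusions

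For block size at least two, approximate diagonalization can change the limit of the SCF iteration, and it does so on open sets of problems. No fixed choice of Krylov depth, linear mixing parameter or number of guard vectors excludes this for all problems.

Our problems are constructed, and the open sets may be small. We make no claim about how often the effect occurs for physical Hamiltonians, or about the special choice $W=\alpha L^{-1}$. Rounding errors, Pulay mixing and repeated restarts within one cycle are not covered. The necessity of the evenness condition is proved only for the model problems and the direction $\zeta_*$.

## A Proofs of Theorems 1–3

Section A.1 justifies the definition of an attracting state. Sections A.2 and A.3 prove Theorem 2, using the familiar description of block Krylov methods by matrix polynomials (see, e.g., [13]). Sections A.4 and A.5 prove Theorems 1 and 3. We use throughout that simple eigenvalues and their eigenvectors depend analytically on the matrix [9].

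### A.1 Local Form of the Iteration

**Lemma 1** *Let $\zeta_0$ be regular. For $(\varepsilon,\zeta)$ near $(0,\zeta_0)$ with $\varepsilon\ne0$, the search space at $z=\varepsilon\zeta$ has dimension $(p+1)m$. The new iterate is $\varepsilon\Phi(\varepsilon,\zeta)$, where $\Phi$ is analytic near $(0,\zeta_0)$. Along an analytic family of problems and stationary states, $\Phi$ is also analytic in the parameters.*

*Proof* Write $\zeta=(D,\delta)$, and evaluate the eigenvectors, $\Theta$, $N$ and $\mathcal R$ at $\rho=\rho_*+\varepsilon\delta$. The basis $\tilde Y=X_{\mathcal I}+\varepsilon X_{\mathcal I^c}D$ satisfies

$$H[\rho]^{-1}\tilde Y-\tilde Y\Theta=\varepsilon X_{\mathcal I^c}R.$$

For $\varepsilon\neq0$, the search space is therefore spanned by $[\tilde Y,\;X_{\mathcal I^c}\mathcal R(D)]$. This matrix is analytic, and it has full rank also at $\varepsilon=0$.

At $\varepsilon=0$ the reduced eigenproblem is block diagonal. By regularity, its $m$ lowest eigenvalues are the simple eigenvalues $\lambda_{i_1},\dots,\lambda_{i_m}$. Consequently,

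$$Y_{\rm new}=\tilde YC_0+\varepsilon X_{\mathcal I^c}\sum_{l=1}^pN^{l-1}RC_l, \tag{8}$$

with analytic $m\times m$ matrices $C_l(\varepsilon,\zeta)$ and $C_0(0,\zeta)=I_m$. The new coordinates (2) are analytic and vanish for $\varepsilon=0$, so they are divisible by $\varepsilon$. The same argument applies with parameters. □

We put $\Phi_0=\Phi(0,\cdot)$. The identity $\varepsilon(t\zeta)=(t\varepsilon)\zeta$ gives $\Phi_0(t\zeta)=t\Phi_0(\zeta)$ for $t\ne0$.

**Lemma 2** *Let a stationary state be attracting along $\zeta_*$. There are a linear functional $\varphi$ with $\varphi(\zeta_*)=1$ and $\varepsilon_0>0$ such that every orbit which enters the open set*

$$\mathcal C=\{\varepsilon\zeta:\ 0<|\varepsilon|<\varepsilon_0,\ \varphi(\zeta)=1,\ \|\zeta-\zeta_*\|<\varepsilon_0\}$$

*converges linearly to the state, with search spaces of full dimension from then on.*

*Suppose also that $1$ is not an eigenvalue of the Jacobian of $\rho\mapsto\varrho(X_{\mathcal I}(\rho))$ at $\rho_*$. Then the state continues analytically to nearby $(L,W)$ and remains attracting. The convergence statement holds with the same $\mathcal C$ in the coordinates of the perturbed problem.*

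*Proof* By homogeneity, $\Phi_0'(\zeta_*)\zeta_*=q\zeta_*$. Let $\varphi$ be the corresponding left eigenvector, normalized by $\varphi(\zeta_*)=1$. In the variables $\varepsilon$ and $\zeta$ with $\varphi(\zeta)=1$, one step is

$$(\varepsilon,\zeta)\mapsto\big(\varepsilon\,\varphi(\Phi),\ \Phi/\varphi(\Phi)\big).$$

This analytic map fixes $(0,\zeta_*)$. Its Jacobian there is block triangular, with diagonal blocks $q$ and $q^{-1}\Phi_0'(\zeta_*)|_{\ker\varphi}$. The spectral radius is less than one, so in a suitable norm [7] the map contracts a small closed ball into its interior. Along orbits in this ball, $\zeta_k\to\zeta_*$ and $\varepsilon_{k+1}/\varepsilon_k\to q$.

Under the additional assumption, the implicit function theorem continues $\rho_*$ analytically. By Lemma 1, the perturbed map contracts the same ball. Its fixed point lies in the invariant hyperplane $\varepsilon=0$ and depends continuously on the data. The strict spectral conditions in the definition therefore persist. □

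### A.2 The Jacobian for the Model Problems

We prove part 1 of Theorem 2.

**Step 1** (The polynomial $M_B$). The polynomials of degree at most $p$ satisfying (6) are exactly those of the form

$$M(\mu)=I_m+(\mu I_m-\Theta)\sum_{l=1}^p\mu^{l-1}C_l. \tag{9}$$

The conditions $b_aM(\mu_a)=0$ read $B+\mathcal R(B)C=0$, where $C$ is the block column of the $C_l$. The rows of $\mathcal R(B)$ in $\mathcal E$ vanish, and regularity means precisely that its rows in $\mathcal J$ form a nonsingular matrix. Hence $M_B$ exists and is unique.

**Step 2** (Iterates without components in $\mathcal E$). We have

$$H[\rho]=L+sV+(u^T\rho)\operatorname{diag}(u),\qquad s=\omega v^T\rho. \tag{10}$$

Every $e_i$ with $i\in\mathcal E$ is an eigenvector of all these matrices. The space $\mathcal U=\operatorname{span}X_{\mathcal I\cup\mathcal J}$ is invariant, and the restriction of $H[\rho]$ to it depends only on $s$.

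Let $\bar X(s)$ consist of the $m$ lowest eigenvectors of this restriction. First order perturbation theory gives

$$\bar X(s)=X_{\mathcal I}+sX_{\mathcal I^c}B+O(s^2),\qquad \varrho(\bar X(s))=\rho_*+sg+O(s^2), \tag{11}$$

where $g=2\sum_jf_j\,x_{i_j}\circ(X_{\mathcal I^c}Be_j)$. By (5), $\omega v^Tg=-\chi$. In the eigenbasis belonging to another value $s'$, the coordinate $D$ of $\bar X(s)$ is

$$(s-s')B+O(s^2+s'^2). \tag{12}$$

If $D$ is regular and its rows in $\mathcal E$ vanish, the search space is $\mathcal U$, so $Y_{\rm new}=\bar X(s)$. On such directions, $\Phi_0$ is therefore the linear map

$$\Phi_0(D,\delta)=\big(\omega v^T(\delta-\delta')B,\ \delta'\big),\qquad \delta'=(1-\beta)\delta+\beta\omega(v^T\delta)g.$$

Its eigenvalues are $q$ (once), $1-\beta$ ($n-1$ times) and $0$ ($pm^2$ times). An eigenvector for $q$ is

$$\zeta_*=\big(-\chi(1-q)q^{-1}B,\ g\big). \tag{13}$$

It is regular because $1-q=\beta(1+\chi)\ne0$.

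**Step 3** (The components in $\mathcal E$). Let $D_i$ be the row of $D$ with index $i\notin\mathcal I$. By (8),

$$x_i(\rho)^TY_{\rm new}=\varepsilon D_iM(\mu_i;\zeta)+O(\varepsilon^2),$$

where $M(\cdot\,;\zeta)$ is (9) with coefficients $C_l(0,\zeta)$. For $\zeta=\zeta_*$ and $i\in\mathcal J$, the left side vanishes by Step 2. Hence $M(\cdot\,;\zeta_*)=M_B$.

For $i\in\mathcal E$, the eigenvector $x_i(\rho)$ is constant, so the corresponding row of $\Phi_0(\zeta)$ is $D_iM(\mu_i;\zeta)$. Since $D_i=0$ at $\zeta_*$, its derivative there is $D_i\mapsto D_iM_B(\mu_i)$.

Thus $\Phi_0'(\zeta_*)$ is block triangular. Its spectrum consists of the eigenvalues from Step 2 and those of the $M_B(\mu_i)$, $i\in\mathcal E$. This proves the criterion (7).

The Jacobian in the second part of Lemma 2 is $\omega gv^T$, with eigenvalues $0$ and $-\chi$. That lemma therefore gives persistence. Finally, $q$ ranges over $(-\infty,1-\beta)$ as $\omega$ ranges over $(0,\infty)$. □

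### A.3 Construction of Damping Polynomials

We may prescribe the filter first and recover $B$ from it.

**Lemma 3** *Let $M$ be a real matrix polynomial of degree at most $p$ satisfying (6) and*

$$\det M(\mu)=c\prod_{a\in\mathcal J}(\mu-\mu_a),\qquad c\ne0. \tag{14}$$

*Then $M=M_B$ for a regular $B$ whose rows in $\mathcal E$ vanish.*

*Proof* The zeros in (14) are simple, so the left null space of $M(\mu_a)$ is spanned by one row $b_a$. These rows define $B$, and only its regularity has to be shown.

A null vector of $\mathcal R(B)$ with blocks $c_1,\dots,c_p\in\mathbb R^m$ yields a vector polynomial

$$w(\mu)=(\mu I_m-\Theta)\sum_{l=1}^p\mu^{l-1}c_l,\qquad b_aw(\mu_a)=0\quad(a\in\mathcal J).$$

The rows of $\operatorname{adj}M(\mu_a)$ are multiples of $b_a$. Hence $(\operatorname{adj}M)w$, which has degree at most $pm$, vanishes at all $pm$ points $\mu_a$. It equals $(\det M)h$ for a constant vector $h$, that is, $w=Mh$. Now (6) gives $h_j=e_j^Tw(\theta_j)=0$. Thus $w=0$, and all $c_l$ vanish. □

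**Lemma 4** *Let $M_0$ be a real matrix polynomial of degree at most $p$ which satisfies (6) and has two identical rows. Then $M_0$ is a limit of real polynomials of degree at most $p$ satisfying (6) and (14).*

*Proof* We may assume that rows 1 and 2 agree. For an $(m-1)\times m$ polynomial $Q$ of degree at most $p$, consider the linear map

$$w\mapsto\det\begin{bmatrix}w\\Q\end{bmatrix}$$

from row polynomials of degree at most $p$ to scalar polynomials of degree at most $pm$. If $Q$ has the rows $\mu^pe_j^T-e_{j+1}^T$, this map is $w\mapsto\pm\sum_jw_j\mu^{(j-1)p}$, which is onto. Some maximal minor of its matrix is therefore a nonzero polynomial in the coefficients of $Q$. Hence the map is onto for a dense set of $Q$.

Choose such a $Q$ close to rows $2,\dots,m$ of $M_0$, and choose $w$ with image $\prod_a(\mu-\mu_a)$. With $Q_1$ the first row of $Q$, let

$$P=\begin{bmatrix}Q_1+\eta w\\Q\end{bmatrix}.$$

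For small $\eta\ne0$, the polynomial $P$ is close to $M_0$ and satisfies (14). The constant matrix $G$ with rows $e_j^TP(\theta_j)$ is close to $I_m$. Thus $PG^{-1}$ is close to $M_0$ and satisfies both conditions. □

**Proposition 1** *Let $m\ge2$, and let $\Sigma\subset\mathbb R\setminus\{\theta_1,\dots,\theta_m\}$ be compact and nonempty. There is a regular $B$, with vanishing rows in $\mathcal E$, such that $\max_{\mu\in\Sigma}\operatorname{spr}M_B(\mu)<1$ in each of the following cases:*

- *(a) $p=1$, and $\prod_j(\theta_j-\mu)$ has constant sign on $\Sigma$;*
- *(b) $p\ge2$, and the interval between some two of the $\theta_j$ does not meet $\Sigma$;*
- *(c) $p\ge4$;*
- *(d) $\Sigma$ has fewer than $p$ elements. Here the maximum can be made arbitrarily small.*

*Proof* (a) Let $a_1,\dots,a_m$ be the numbers $\mu_a$, $a\in\mathcal J$. Let $\tilde\Theta$ be upper bidiagonal, with diagonal entries $\theta_j$ and superdiagonal entries $1$. Put

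$$\tilde N=\operatorname{diag}(a_j)+(-1)^mt\,e_me_1^T.$$

Then

$$\det\big(\tilde\Theta-(1-\nu)\tilde N-\nu\mu I_m\big)=\pi(\nu,\mu)+t(1-\nu), \tag{15}$$

where $\pi(\nu,\mu)=\prod_j\big(\theta_j-(1-\nu)a_j-\nu\mu\big)$.

Give $t$ the sign of $\pi(1,\cdot)$ on $\Sigma$. By compactness, there is $\eta>0$ such that $\operatorname{Re}\pi(\nu,\mu)$ has this same sign for $|\nu-1|\le\eta$ and $\mu\in\Sigma$. Since $\operatorname{Re}(1-\nu)\ge0$ on the closed unit disc, (15) has no zero in that part of the disc. On the rest of the disc, the term $t(1-\nu)$ dominates if $|t|$ is large. For such $t$, (15) has no zero with $|\nu|\le1$ and $\mu\in\Sigma$. Taking $\nu=0$ shows that $\tilde\Theta-\tilde N$ is invertible.

Choose a real $U$ with $U\tilde\Theta U^{-1}=\Theta$, and set

$$M(\mu)=U(\mu I_m-\tilde N)(\tilde\Theta-\tilde N)^{-1}U^{-1}
=I_m+(\mu I_m-\Theta)U(\tilde\Theta-\tilde N)^{-1}U^{-1}.$$

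This polynomial satisfies (6), and it satisfies (14) because $\tilde N$ is triangular. Moreover, $\det(I_m-\nu M(\mu))$ is a nonzero constant multiple of (15). Hence $\operatorname{spr}M(\mu)<1$ on $\Sigma$, and Lemma 3 applies.

(b)–(d) In case (b), renumber so that the two values are $\theta_1,\theta_2$. Take scalar polynomials $\tau,\tau_3,\dots,\tau_m$ of degree at most $p$ with

$$\tau(\theta_1)=\tau(\theta_2)=\tau_j(\theta_j)=1,$$

and put $\ell(\mu)=(\mu-\theta_2)/(\theta_1-\theta_2)$. The polynomial

$$M_0=\begin{bmatrix}\ell&\tau-\ell\\\ell&\tau-\ell\end{bmatrix}\oplus\operatorname{diag}(\tau_3,\dots,\tau_m)$$

satisfies the assumptions of Lemma 4. Its eigenvalues are $0,\tau,\tau_3,\dots,\tau_m$.

In cases (b) and (c), take $\tau_j=1-c(\mu-\theta_j)^2$ and, respectively,

$$\tau=1-c(\mu-\theta_1)(\mu-\theta_2),\qquad \tau=1-c(\mu-\theta_1)^2(\mu-\theta_2)^2.$$

For small $c>0$, all their values on $\Sigma$ lie in $(0,1)$. In case (d), choose $\tau$ and the $\tau_j$ by interpolation so that they vanish on $\Sigma$. Lemmas 3 and 4, together with the continuity of the spectral radius, complete the proof. □

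With $\Sigma=\{\mu_i:i\in\mathcal E\}$, Proposition 1 gives part 3 of Theorem 2. It also gives sufficiency in part 2, since the evenness condition says exactly that $\prod_j(\theta_j-\mu)$ has constant sign on this set.

For necessity, let $p=1$. By (9),

$$\det\big(I_m-M_B(\mu)\big)=\det C_1\prod_j(\theta_j-\mu).$$

The left side is positive whenever $\operatorname{spr}M_B(\mu)<1$. Hence $r(B)<1$ forces the product to have constant sign on $\Sigma$. (A sign argument of this type underlies the parity interlacing condition of control theory [15].) Theorem 2 is proved. □

### A.4 Proof of Theorem 1

**Step 1** (The reference problem). We use (4) with $\mathcal E=\mathcal A\cup\mathcal T$, where

$$\mathcal A=\{1,\dots,m\},\qquad \mathcal T=\{m+1,\dots,n-(p+1)m\}.$$

Thus $\mathcal I$ lies immediately below $\mathcal J$. Fix, independently of $n$, distinct eigenvalues in $(0,\kappa/2)$ for $\mathcal A$ and in $[3,3+\beta/m]$ for $\mathcal I\cup\mathcal J$. The eigenvalues for $\mathcal T$ are any distinct numbers in $[1,2]$.

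Apply case (a) or (b) of Proposition 1 to $\Sigma=[1/2,1/\lambda_1]$. Scaling the columns of $B$ changes $M_B$ only by a diagonal similarity. We may therefore assume that the columns $i_1,\dots,i_m$ of $\hat V$ have unit norm, which gives $\|V\|^2\le m$. Choose $\omega$ such that

$$\max\Big\{1-\beta,\ \max_\Sigma\operatorname{spr}M_B\Big\}<|q|<1.$$

None of these choices depends on $n$, and (7) holds.

By (5), $\chi\ge2\omega Fm/\beta$, while $q>-1$ implies $\chi<2/\beta$. Hence $\omega Fm<1$. All iterates $\rho_k$ lie in the simplex

$$\Delta=\Big\{\rho\ge0:\ \sum_i\rho_i=F\Big\},$$

on which $\|sV\|\le\omega F\|V\|^2<1$. The eigenvalues of $H[\rho]|_{\mathcal U}$ thus lie in $(2,5)$ for all $\rho\in\Delta$.

Finally, let $u$ equal $\gamma$ on $\mathcal A$ and $\Gamma$ on $\mathcal T$, where

$$\gamma^2F=\kappa/4,\qquad \gamma\Gamma F=10,\qquad \Gamma>\gamma>0.$$

Write $t(\rho)=F^{-1}\sum_{i\in\mathcal T}\rho_i$. By (10), the eigenvalues belonging to $\mathcal A$ are all raised by the same amount, which lies between $10\,t(\rho)$ and $10\,t(\rho)+\kappa/4$. Those belonging to $\mathcal T$ are raised at least as much. In particular, $H[\rho]$ is positive definite on $\Delta$.

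**Step 2** (Full diagonalization). For every $\rho\in\Delta$, the eigenvalues belonging to $\mathcal T$ exceed those belonging to $\mathcal A$, and hence the $m$-th eigenvalue, by more than $1/2$.

Perturb the data so that $H[\rho]$ changes by at most $\eta<1/2$ in norm on $\Delta$. Let $y$ be a unit eigenvector for one of the $m$ lowest perturbed eigenvalues. The rows in $\mathcal T$ of its eigenvalue equation give

$$\|y_{\mathcal T}\|\le\eta/(1/2-\eta).$$

For small $\eta$, every output density $\varrho(Y_{k+1})$ therefore has $t\le1/200$. Consequently, every orbit enters the compact convex set $\Delta_0=\{\rho\in\Delta:t(\rho)\le1/100\}$ and stays there. The density of any solution also lies in $\Delta_0$.

For the reference problem and $\rho$ near $\Delta_0$, the $m$ lowest eigenvalues are simple, with eigenvectors $e_1,\dots,e_m$. The output density is thus constant there. For nearby data, its Jacobian has norm at most $\kappa$ on $\Delta_0$. The density update is then a contraction of $\Delta_0$ with constant $1-\beta+\beta\kappa$, which proves assertion 1.

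At both stationary states of the reference problem, $\lambda_m<3\kappa/4$ and $\lambda_{m+1}\ge1$. Assertion 3 follows by continuity.

**Step 3** (The approximate iteration for the reference problem). By (11),

$$h(s):=(1-\beta)s+\beta\omega v^T\varrho(\bar X(s))=qs+O(s^2).$$

There is $\sigma>0$ such that, for $0<|s|\le\sigma$,

- $(L+sV)|_{\mathcal U}$ has simple eigenvalues;
- $0<|h(s)|\le\frac12(1+|q|)|s|$;
- the search space generated from $\bar X(s)$ with the matrix $L+h(s)V$ is $\mathcal U$.

The last property follows from (12), which gives the coordinate $s\big((1-q)B+O(s)\big)$, and from the regularity of $B$. Only restrictions to $\mathcal U$ are involved, so $\sigma$ is independent of $n$.

Let $\mathcal S$ be the open set of initial guesses with $t(\rho_0)>1/2$ and $0<|s_0|<\sigma$, where $s_k=\omega v^T\rho_k$. For $Y_0\in\mathcal S$, all eigenvalues of $H_0$ belonging to $\mathcal E$ exceed $5$. The initial full diagonalization therefore yields $Y_1=\bar X(s_0)$. By induction,

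$$s_k=h(s_{k-1}),\qquad \mathcal K_k=\mathcal U,\qquad Y_{k+1}=\bar X(s_k)\qquad(k\ge1).$$

The $s_k$ are nonzero, decay geometrically, and satisfy $s_{k+1}=qs_k(1+O(s_k))$. Hence $q^{-k}s_k\to c\ne0$. From

$$\delta_{k+1}=(1-\beta)\delta_k+\beta s_kg+O(s_k^2),\qquad 1-\beta<|q|,$$

we obtain $q^{-k}\delta_k\to-cg/\chi$. Equation (12) gives $q^{-k}D_k\to c(1-q)q^{-1}B$ for the first coordinate of the $k$-th iterate. By (13),

$$q^{-k}z_k\to-(c/\chi)\zeta_*.$$

Thus the orbit enters the set $\mathcal C$ of Lemma 2 after finitely many steps.

**Step 4** (Probability and perturbation). For uniformly distributed $Y_0$, the expectation of $1-t(\rho_0)$ is $(p+2)m/n$. Moreover,

$$|s_0|\le\omega\|V\|F\,(1-t(\rho_0)).$$

The function $s_0$ is analytic on the connected manifold of initial guesses. It is not identically zero: take one occupied column equal to a vector $e_i$ with $v_i\ne0$, and the other columns supported in $\mathcal E$. Its zero set therefore has measure zero. By Markov's inequality, the probability of $\mathcal S$ tends to one as $n\to\infty$.

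Fix $n$ and a compact subset $\mathcal S'\subset\mathcal S$ of probability at least $1-\kappa$. For $Y_0\in\mathcal S'$, the finitely many steps before entry into $\mathcal C$ have search spaces of full dimension and simple selected Ritz values. They depend continuously on $(Y_0,L,W)$, so entry into $\mathcal C$ persists near this triple. By compactness, one neighborhood of the reference data serves for all of $\mathcal S'$. Lemma 2 now gives assertion 2.

The reference matrix $L$ is positive definite and $W$ is positive semidefinite. The neighborhood therefore contains a nonempty open set of positive definite pairs. □

*Remark.* The indices in $\mathcal T$ only serve to steer the initial full diagonalization. Suppose that the step $k=0$ is approximate as well, and take $\mathcal T=\emptyset$ and $u=0$. Then, also for nearby data, $\lambda_m/\lambda_{m+1}<\kappa$ holds for *every* density in $\Delta$, and full diagonalization is a contraction on all of $\Delta$. Nevertheless, an open set of initial guesses leads to the spurious state. Indeed, for $Y_0=\bar X(s)$ with small $s\ne0$ we have $s_0=-\chi s+O(s^2)$. By (12), $\mathcal K_0=\mathcal U$, and Step 3 and the continuity argument of Step 4 apply.

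### A.5 The Special Case $m=1$

We prove Theorem 3. Let $x$ be a stationary state, with $H=H[x\circ x]$ and $Hx=\lambda x$. Write $\langle a,b\rangle_W=a^TWb$, with associated seminorm $\|\cdot\|_W$. Define the symmetric operator $G$ on $x^\perp$ by

$$\xi^TG\xi=\xi^T(H-\lambda I_n)\xi+2\|x\circ\xi\|_W^2.$$

Up to a factor, this is the Hessian of the energy, cf. [3].

**Step 1** *If $x$ is attracting along a regular direction, then $G$ is positive definite.*

*Proof* Since $\beta=1$, every new iterate has the form $\rho=y\circ y$, where $y=(x+\xi)/\|x+\xi\|$ and $\xi\perp x$. Its coordinates are $\iota\xi+O(\|\xi\|^2)$, with an injective linear map $\iota$. By first order perturbation theory, $\iota\xi=(D,\delta)$ satisfies

$$\delta=2x\circ\xi,\qquad (H-\lambda I_n)X_{\mathcal I^c}D=G\xi.$$

The map $\Phi_0$ takes values in the range of $\iota$. Hence $\zeta_*=\iota\xi_*$ and $\Phi_0(\iota\xi)=\iota\psi(\xi)$ for a map $\psi$ which is analytic near $\xi_*$. The eigenvalues of $\psi'(\xi_*)$ are among those of $\Phi_0'(\zeta_*)$.

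The search direction $X_{\mathcal I^c}R$ equals $-w/\lambda$, where $w=H^{-1}G\xi$. To first order, the Galerkin condition against $w$ gives

$$\psi(\xi)=\xi-\alpha(\xi)H^{-1}G\xi,\qquad \alpha(\xi)=\frac{w^THw}{w^T(H-\lambda I_n)w}.$$

Regularity implies $\alpha(\xi_*)>0$. Since $\psi(\xi_*)=q\xi_*$, the vector $\xi_*$ is an eigenvector of $H^{-1}G$.

The operators $\psi'(\xi_*)$ and $I-\alpha(\xi_*)H^{-1}G$ agree on $\xi_*$, and their difference has its range in $\operatorname{span}\xi_*$. They therefore have the same eigenvalues, all of modulus less than one. The eigenvalues of $H^{-1}G$ are real, so they must be positive. As $H$ is positive definite, so is $G$. □

**Step 2** *If $x\ne\pm x_0$, then $G$ is not positive definite.*

*Proof* Let $H^0=H[x_0\circ x_0]$ and $H^0x_0=\lambda^0x_0$. Write $x=cx_0+sy$, where $y\perp x_0$ is a unit vector and $s\ne0$. Put

$$a=x_0\circ y,\qquad b=y^T(H^0-\lambda^0I_n)y>0.$$

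With $Z=\operatorname{diag}(x_0)$, the Jacobian of full diagonalization is $-2Z(H^0-\lambda^0I_n)^+ZW$. Its spectral radius is the maximum of $2\|a\|_W^2/b$ over all unit vectors $y\perp x_0$. The hypothesis thus gives $2\|a\|_W^2\le b$.

Let $\xi=-sx_0+cy$ and $d=(x\circ x-x_0\circ x_0)/s$. Then

$$\xi\perp x,\qquad x\circ\xi=cd-a,\qquad H=H^0+s\operatorname{diag}(Wd).$$

Since $x_0=cx-s\xi$,

$$\xi^T(H-\lambda I_n)\xi=s^{-2}\big(x_0^THx_0-x^THx\big)=-b-\|d\|_W^2.$$

The equation $\xi^THx=0$ reads $\langle d,a\rangle_W=c(b+\|d\|_W^2)$. Hence

$$\|cd-a\|_W^2=\|a\|_W^2-c^2\|d\|_W^2-2c^2b\le\|a\|_W^2.$$

Altogether, $\xi^TG\xi\le-b+2\|a\|_W^2\le0$. □

The two steps prove Theorem 3.
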